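# The Optimal Dependence on the Constraint Matrix in Optimization over Generalized Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of finding an $\varepsilon$-stationary point under the constraint $X^\top MX=I_p$ depends on the positive semidefinite matrix $M$. Let $\kappa$ be the ratio of the extreme positive eigenvalues of $M$, and let $\kappa_\varepsilon=\min\{\kappa,\varepsilon^{-2}\}$. After normalization, the optimal cost is $\Theta(\varepsilon^{-2})$ gradient evaluations and $\Theta(\varepsilon^{-2}\kappa_\varepsilon^{1/4})$ products with $M$, whether or not $M$ is singular. The lower bound holds for all randomized algorithms, even if they can apply $M^{-1}$ exactly. Shifted inverses do help: with the best $s$ shifts chosen in advance, the optimal exponent of $\kappa_\varepsilon$ is $1/(8s+4)$. A single Krylov trust-region method attains these bounds, up to a constant for $s=0$ and up to one logarithm for $s\ge1$.

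## 1 Introduction

We study the cost of solving
$$
\min_{X\in\mathbb R^{n\times p}} f(X)\quad\text{s.t.}\quad X^\top MX=I_p, \tag{OCP}
$$
where $M\succeq0$ may be singular. The feasible set is the generalized Stiefel manifold $\mathcal S_M(n,p)$. Given $\kappa\in[1,\infty]$ and a tolerance $\varepsilon\in(0,1]$, we work under the following hypotheses.

**Assumption 1.1 (Blanket assumption).**

1. $0\preceq M\preceq I_n$, and every positive eigenvalue of $M$ is at least $1/\kappa$.
2. $\nabla f$ is $1$-Lipschitz on $\mathbb R^{n\times p}$.
3. A feasible $X_0$ with $\|X_0\|_2\le1/\varepsilon$ is given. Every feasible $X$ with $f(X)\le f(X_0)$ satisfies $f(X)\ge f(X_0)-1$ and $\|\nabla f(X)\|_F\le1$.

The unit bounds are a normalization. Any finite bounds reduce to them by rescaling first $X$ and then $f$.

**Problem 1.2 (Generalized canonical correlation analysis).** Here $f(X)=-\operatorname{tr}(X^\top\Sigma X)$, where $\Sigma$ is the joint covariance of $v$ views and $M$ is its block diagonal part. Since $0\preceq\Sigma\preceq vM$, both $f$ and $\nabla f$ are bounded on $\mathcal S_M(n,p)$. Thus Assumption 1.1 holds after scaling, for small $\varepsilon$, also when a smoothed row-sparsity term is added. With many features and few samples, $M$ is singular or nearly so.

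### 1.1 Existing works

Riemannian methods for (OCP) often use the metric induced by $M$, which requires $M^{-1}$, or an approximation of that metric [7]. Infeasible methods avoid the inverse. They include landing [4], Fletcher's penalty [5] and constraint dissolving [2, 3]. Our starting point is the work of Jiang, Liu and Xiao [1], who allow singular $M$ and minimize
$$
h(X)=f\big(X(\tfrac32I_p-\tfrac12X^\top MX)\big)+\tfrac\beta4\|X^\top MX-I_p\|_F^2. \tag{SLEP}
$$
They establish local exactness and compare methods by their cost per iteration. Their constants depend on the point and on the conditioning of $M$, so the total cost remains undetermined.

The known $O(\varepsilon^{-2})$ bounds [4, 5, 6] also hide a dependence on $M$. For Riemannian gradient descent [6], the constant is at least the largest Hessian eigenvalue at a minimizer. In the Euclidean metric this can equal $\sqrt\kappa$, even for linear $f$. Projected gradient descent avoids this factor, but the projection is an unbalanced Procrustes problem, a class shown to be NP-hard in [8]. The generalized eigenvalue problem has specialized algorithms whose cost is proportional to $\sqrt\kappa$, up to logarithms [9, 10].

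Without constraints, $\Omega(\varepsilon^{-2})$ gradient evaluations are necessary [11]. The closest lower bounds to ours concern affine constraints, where linear-span methods lose a further factor equal to the condition number of the constraint matrix [12, 13]. Those instances lose that factor once linear solves are allowed. We know of no earlier lower bound for stationary points of (OCP) that depends on $M$.

### 1.2 Motivation

The following heuristic explains the exponents. The multiplier formula behind (SLEP) is $\Lambda=\Psi(X^\top\nabla f(X))$, where $\Psi$ takes the symmetric part. The longest finite semiaxis of the feasible set has length $\sqrt\kappa$, and a descent method travels a distance $O(1/\varepsilon)$. An eigenvalue $\lambda$ of $\Lambda$ can therefore be as large as $\sqrt{\kappa_\varepsilon}$.

A step that respects the curvature of the constraint involves the matrix $I+|\lambda|M$. Conjugate gradients invert it in about $\sqrt{|\lambda|}\le\kappa_\varepsilon^{1/4}$ products. At $|\lambda|=\sqrt\kappa$, the matrix $M$ is no better a preconditioner than the identity. A matrix $M+\sigma I$ is better if $\sigma$ is close to $1/|\lambda|$.

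### 1.3 Contributions

Theorem 3.5 gives a deterministic method that uses $O(\varepsilon^{-2})$ gradients and $O(\varepsilon^{-2}\kappa_\varepsilon^{1/4})$ products. Its constants do not depend on $n$, $p$ or the rank of $M$. With $s$ shifted solvers, the exponent $1/4$ becomes $1/(8s+4)$, at the price of a logarithm.

Theorem 3.11 shows that these exponents are optimal for every $p$, every $s$ and every choice of shifts. It allows randomization, infeasible iterates, wide parallel products, exact solves with $M$, and whitening by a supplied factor of $M$.

Several ingredients are borrowed. Krylov trust-region steps come from [14], and the alternative between descent and a stationarity certificate is familiar from [15]. Proposition 3.2 uses the IMS localization formula [16]. Rational Krylov spaces are due to Ruhe [17], and fourth roots of condition numbers arise for them in [18].

The hard objective adapts the chain of [11], and placing a slow linear operator between its links follows [12, 13]. Exposing a random matrix query by query is standard [19, 20]. Matrices with prescribed banded resolvents appear in spectral theory [21].

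### 1.4 Organization

Section 2 fixes the notation and the oracle model. Section 3 proves the upper and lower bounds. Section 4 applies them to penalty and Riemannian methods, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\Psi(A)=\frac12(A+A^\top)$, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|x\|_A=(x^\top Ax)^{1/2}$. The tangent space at a feasible $X$ is
$$\mathcal T_X=\{D:\Psi(X^\top MD)=0\}.$$
Its orthogonal complement is $\{MX\Theta:\Theta=\Theta^\top\}$, and $\mathcal P_X$ is the orthogonal projector onto $\mathcal T_X$. The projectors onto the range and the kernel of $M$ are $\mathcal P_1$ and $\mathcal P_2$. Finally, $\mathcal R(Y)=Y(Y^\top MY)^{-1/2}$.

### 2.2 Constants

Put
$$
\kappa_\varepsilon=\min\{\kappa,\varepsilon^{-2}\},\qquad \rho=\sqrt{\kappa_\varepsilon},\qquad r=\varepsilon/100,\qquad \omega=\rho^{1/(2s+1)}.
$$
Our algorithm uses the shifts and the depth
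$$
\sigma_i=\omega^{-2i}\quad(1\le i\le s),\qquad
k=\begin{cases}\lceil\sqrt\rho\,\rceil,&s=0,\\ \lceil2\sqrt\omega\,\ln(48\rho)\rceil,&s\ge1.\end{cases} \tag{1}
$$

### 2.3 Optimality conditions and oracles

**Definition 2.1.** A matrix $X$ is an *$\varepsilon$-KKT point* if, for some symmetric $\Theta$,
$$
\|\nabla f(X)-MX\Theta\|_F\le\varepsilon,\qquad\|X^\top MX-I_p\|_F\le\varepsilon.
$$
It is an *$\varepsilon$-solution* if also $f(X)\le f(X_0)+\varepsilon$.

A feasible point is an $\varepsilon$-KKT point if $\|\nabla h(X)\|_F\le\varepsilon$. The same is true if its Riemannian gradient, in the Euclidean metric or the $M$-metric, has norm at most $\varepsilon$.

**Definition 2.2.** Fix shifts $\sigma_1,\dots,\sigma_s>0$ before the instance is chosen.

- A *function call* returns $f(X)$ and $\nabla f(X)$ at any $X\in\mathbb R^{n\times p}$.
- A *matrix call* multiplies a block of vectors by $M$ or by one of the matrices $(M+\sigma_iI)^{-1}$.
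- The *extended oracle*, for $M=L^\top L\succ0$, also allows matrix calls with $M^{-1}$, $L^{\pm1}$ and $(L^\top)^{\pm1}$. The factor $L$ is part of the instance.

An algorithm has *budget* $N$ if it makes at most $N$ calls and each matrix call has at most $N$ columns. All its other computation is unrestricted.

## 3 Theoretical results

### 3.1 Upper bounds

#### 3.1.1 A local model

Throughout Section 3.1.1, $X$ is feasible, $f(X)\le f(X_0)$ and $\|X\|_2\le1/r$. Put $G=\nabla f(X)$ and $\Lambda=\Psi(X^\top G)$, so that $\|\Lambda\|_2\le1/r$. For $D\in\mathcal T_X$ define
$$
HD=-\mathcal P_X(MD\Lambda),\qquad q(D)=\langle G,D\rangle+\tfrac12\langle D,HD\rangle,\qquad \mathcal E(D)=\mathcal P_XG+HD.
$$
The operator $H$ is self-adjoint and may be indefinite. The first proposition shows that this model is accurate at radius $r$, however ill-conditioned $M$ is.

**Proposition 3.1.** Let $D\in\mathcal T_X$, $\|D\|_F\le r$ and $Z=\mathcal R(X+D)$. Then
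$$
\|Z-X\|_F\le\tfrac32r,\qquad f(Z)\le f(X)+q(D)+2r^2.
$$
Moreover, $\|\nabla f(Z)-MZ\Theta\|_F\le\frac72r+\frac52\|\mathcal E(D)\|_F$ for some symmetric $\Theta$.

*Proof.* Let $E=D^\top MD\succeq0$, so that $\operatorname{tr}E\le r^2$. Tangency gives $Z=(X+D)S$ with $S=(I+E)^{-1/2}$. Scalar inequalities give
$$
\|S^{\pm1}-I\|_F\le r^2/2,\qquad 0\preceq S-I+\tfrac12E\preceq\tfrac38E^2.
$$
The first claim follows from $Z-X=DS+X(S-I)$. Also,
$$
\langle G,Z-X\rangle=q(D)+\langle G,D(S-I)\rangle+\langle\Lambda,S-I+\tfrac12E\rangle\le q(D)+\tfrac78r^3.
$$
Adding $\frac12\|Z-X\|_F^2\le\frac98r^2$ proves the second claim.

Write $\mathcal E(D)=G-MD\Lambda-MX\Theta$ with $\Theta$ symmetric, and let $e=\|\mathcal E(D)\|_F$. Multiplying by $X^\top$ and symmetrizing gives
$$\Lambda-\Theta=\Psi\big(X^\top MD\Lambda+X^\top\mathcal E(D)\big).$$
Feasibility gives $\|MX\|_2\le1$ and $\|MZ\|_2\le1$. Hence $\|\Lambda-\Theta\|_F\le1+e/r$ and $\|\Theta\|_2\le(2+e)/r$. Now
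$$
\nabla f(Z)-MZ\Theta=(\nabla f(Z)-G)+\mathcal E(D)+MD(\Lambda-\Theta)+MZ(S^{-1}-I)\Theta.
$$
The four terms have norms at most $\frac32r$, $e$, $r+e$ and $r+e/2$. ∎

Let $\mathcal K_0\subset\mathbb R^n$ be the column space of $[G,MX]$. Define
$$
\mathcal K_i=\sum_{l=0}^iM^l\mathcal K_0,\qquad
\mathcal K=\mathcal K_k+\sum_{i=1}^s\sum_{l=1}^k(M+\sigma_iI)^{-l}\mathcal K_0,
$$
with orthogonal projectors $\Pi_i$ and $\Pi$. Let $\mathcal D$ be the space of tangent matrices whose columns lie in $\mathcal K$. Set
$$
q^*=\min_{D\in\mathcal D,\ \|D\|_F\le r}q(D),\qquad
e^*=\min_{D\in\mathcal D,\ \|D\|_F\le r}\|\mathcal E(D)\|_F. \tag{2}
$$
The next inequality says that $\mathcal D$ contains either a descent step or a step with a small residual.

**Proposition 3.2.** For every $k\ge1$,
$$
e^*\le-\frac{q^*}{r}+\frac{r\|\Lambda\|_2}{4k^2}.
$$

*Proof.* Write $\|\mathcal E(D)\|_F$ as the maximum of $\langle W,\mathcal E(D)\rangle$ over the unit ball of $\mathcal T_X$. By the minimax theorem, some $W$ in this ball satisfies
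$$
e^*=\langle G,W\rangle-r\|\mathcal P_{\mathcal D}HW\|_F,
$$
where $\mathcal P_{\mathcal D}$ projects onto $\mathcal D$.

Let $Q_0=\Pi_0$, $Q_i=\Pi_i-\Pi_{i-1}$ for $0<i<k$, and $Q_k=I-\Pi_{k-1}$. Since $M\mathcal K_i\subset\mathcal K_{i+1}$, we have $Q_iMQ_j=0$ for $|i-j|\ge2$. The symmetric contraction $J=\sum_i(1-i/k)Q_i$ fixes $G$ and $MX$, and its range lies in $\mathcal K$. Thus $JW$ and $J^2W$ lie in the unit ball of $\mathcal D$, and $\langle G,JW\rangle=\langle G,W\rangle$. Furthermore,
$$
JMJ-\Psi(J^2M)=-\frac1{2k^2}\sum_{i,j}(i-j)^2Q_iMQ_j=-\frac1{2k^2}\Big(M-\sum_iQ_iMQ_i\Big).
$$
Both matrices in the last parentheses lie between $0$ and $I$. Therefore
$$\langle JW,H(JW)\rangle\le\langle J^2W,HW\rangle+\frac{\|\Lambda\|_2}{2k^2},$$
and
$$
q^*\le q(-rJW)\le-r\langle G,W\rangle+\frac{r^2}2\|\mathcal P_{\mathcal D}HW\|_F+\frac{r^2\|\Lambda\|_2}{4k^2}
\le-re^*+\frac{r^2\|\Lambda\|_2}{4k^2}.\qquad∎
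$$

For singular $M$, the norm of $X$ may far exceed $\sqrt\kappa$. The multiplier is nevertheless controlled when no descent step exists.

**Corollary 3.3.** If $q^*>-5r^2$, then $\|\Lambda\|_2\le100\rho$.

*Proof.* We already have $\|\Lambda\|_2\le100/\varepsilon$. Since $\mathcal P_2\mathcal E(D)=\mathcal P_2G$ for all $D$, we have $\|\mathcal P_2G\|_F\le e^*$. Also $X^\top G=(\mathcal P_1X)^\top G+X^\top\mathcal P_2G$ and $\|\mathcal P_1X\|_2\le\sqrt\kappa$. Proposition 3.2 gives
$$
\|\Lambda\|_2\le\sqrt\kappa+e^*/r\le\sqrt\kappa+5+\tfrac14\|\Lambda\|_2,
$$
so $\|\Lambda\|_2\le8\sqrt\kappa$. ∎

We can now show that the depth in (1) suffices.

**Proposition 3.4.** With the parameters (1), $q^*>-5r^2$ implies $e^*\le30r$.

*Proof.* For $s=0$, combine Proposition 3.2 and Corollary 3.3.

Let $s\ge1$. Evaluating $q$ at opposite points of the sphere of radius $r$ gives
$$
\langle D,HD\rangle\ge-10\|D\|_F^2\qquad(D\in\mathcal D). \tag{3}
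$$
Hence $q+10\|\cdot\|_F^2$ is strictly convex on $\mathcal D$. It vanishes at $0$ and is positive on that sphere, so its minimizer $D$ has $\|D\|_F<r$. The optimality condition is
$$G-\Pi MD\Lambda+20D=MX\Theta$$
with $\Theta$ symmetric. It follows that $e^*\le20r+\|(I-\Pi)MD\Lambda\|_F$.

Let $o$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda\ne0$, and put $d=Do$. Then
$$
20d-\lambda\Pi Md=y\quad\text{for some }y\in\mathcal K_0. \tag{4}
$$
It suffices to prove $|\lambda|\,\|(I-\Pi)Md\|\le10\|d\|$.

*Case $\lambda>0$.* Put $d_i=(I-\Pi_i)d$. This vector lies in $\mathcal K$ and is orthogonal to the columns of $MX$, so $d_io^\top\in\mathcal D$. By (3), $\lambda\|d_i\|_M^2\le10\|d_i\|^2$. For $i<k$, the inner product of (4) with $d_{i+1}$ gives
$$
20\|d_{i+1}\|^2=\lambda d_{i+1}^\top Md_i\le10\|d_{i+1}\|\|d_i\|.
$$
Since $(I-\Pi)Md=(I-\Pi)Md_{k-1}$, the quantity to be bounded is at most $100\rho\,2^{1-k}\|d\|\le10\|d\|$.

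*Case $\lambda<0$.* Put $c=20/|\lambda|\ge\omega^{-2s-1}/5$ and $A=M+cI$. By (4), $d$ is the best approximation from $\mathcal K$ to $d^\infty=A^{-1}y/|\lambda|$ in the $A$-norm.

If $c\ge1/\omega$, then $A$ has condition number at most $2\omega$. Otherwise some $\sigma_i$ is within a factor $5\omega$ of $c$, and $(M+\sigma_iI)^{-1}A$ has condition number at most $5\omega$. In either case, $\mathcal K$ contains the $k$-th iterate of the corresponding preconditioned conjugate gradient method started at zero.

For condition number $\varkappa$, that iterate has relative $A$-norm error at most $2e^{-2k/\sqrt\varkappa}$ [22]. Thus
$$
\|d-d^\infty\|_A\le\frac{\|d^\infty\|_A}{24\rho},\qquad\text{and hence}\qquad\|d-d^\infty\|_A\le\frac{\|d\|_A}{12\rho}.
$$
Finally, $(I-\Pi)Md=A(d-d^\infty)$ and $|\lambda|\|A\|_2\le|\lambda|+20\le120\rho$. These give the claim. ∎

#### 3.1.2 Complexity of the algorithm

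> **Algorithm 1.** Start from $X=X_0$, with the parameters (1).
>
> 1. Compute $G$, $\Lambda$ and $\mathcal K$. Find $D$ attaining $q^*$ in (2).
> 2. If $q^*\le-5r^2$, replace $X$ by $\mathcal R(X+D)$ and go to Step 1.
> 3. Otherwise find $D$ attaining $e^*$ in (2) and return $\mathcal R(X+D)$.

Both problems in (2) are ordinary trust-region subproblems, of dimension $O((s+1)kp^2)$.

**Theorem 3.5.** Under Assumption 1.1, Algorithm 1 returns a feasible $\varepsilon$-solution after $O(\varepsilon^{-2})$ function calls. The number of matrix calls, each with at most $2p$ columns, is
$$
O\big(\varepsilon^{-2}\kappa_\varepsilon^{1/4}\big)\quad\text{if }s=0,\qquad
O\big(s\,\varepsilon^{-2}\kappa_\varepsilon^{1/(8s+4)}\ln(2\kappa_\varepsilon)\big)\quad\text{if }s\ge1.
$$
The implied constants are absolute.

*Proof.* Let $X_j$ be the iterate after $j$ accepted steps, and suppose that all earlier iterates satisfy the hypotheses of Section 3.1.1. Proposition 3.1 gives $f(X_j)\le f(X_0)-3r^2j$, so $j\le1/(3r^2)$. Hence
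$$\|X_j\|_2\le1/\varepsilon+\tfrac32rj\le1/r.$$
By induction the hypotheses hold throughout, and there are at most $1+1/(3r^2)$ iterations.

By Propositions 3.1 and 3.4, the output has KKT residual at most $\frac72r+75r\le\varepsilon$. Its value is at most $f(X_0)+\frac32r+\frac98r^2\le f(X_0)+\varepsilon$.

Each iteration uses one function call. It uses $(s+1)k+2$ matrix calls to form $MX$, the space $\mathcal K$, and the action of $M$ on $\mathcal K$. ∎

### 3.2 Lower bounds

The shifts $\sigma_1,\dots,\sigma_s>0$ are now arbitrary. We first build an instance with $p=1$. Its parameters are an accuracy $\hat\varepsilon>0$, an integer $a$ and a length $R$ such that
$$
m:=\Big\lfloor\frac{10^{-5}a}{s+1}\Big\rfloor\ge1,\qquad 9a^2\le R\le\frac1{4\hat\varepsilon},\qquad \sigma_iR\notin(a^{-2},a^2)\ \text{ for all }i. \tag{5}
$$
The random data are a Haar orthogonal matrix $V\in\mathbb R^{d\times d}$ and uniform unit vectors $e_1,e_2,\ldots\in\mathbb R^d$, all independent. Limits are taken as $d\to\infty$ with all other parameters fixed. We call a block product with $V$ a *forward batch*, and a block product with $V^\top$ a *backward batch*.

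#### 3.2.1 The constraint matrix

For an orthogonal matrix $U$ specified below, put $C=I-U$ and
$$
K^{\pm1}=\begin{pmatrix}I&\pm aC\\0&I\end{pmatrix},\qquad L=\operatorname{Diag}(R^{-1},1,R^{-1/2}K),\qquad M=L^\top L.
$$
Since $\|K^{\pm1}\|_2\le3a$, condition (5) gives $R^{-2}I\preceq M\preceq I$.

For $\lambda>0$, block elimination shows that the lower right block of $(I+\lambda K^\top K)^{-1}$ is $\Gamma_\lambda(U)$, where
$$
\Gamma_\lambda(\zeta)=\Big(1+\lambda+\frac{\lambda a^2}{1+\lambda}|1-\zeta|^2\Big)^{-1},\qquad|\zeta|=1. \tag{6}
$$
The elimination solves a system with $I+\lambda K^\top K$ by one product with each of $C^\top$, $\Gamma_\lambda(U)$ and $C$.

A solve with $M+\sigma_iI$ corresponds to $\lambda_i=1/(\sigma_iR)$. Define $\nu_i\in(0,1)$ by
$$
\frac{(1-\nu_i)^2}{\nu_i}=\frac{(1+\lambda_i)^2}{\lambda_ia^2}.
$$
Then $\Gamma_{\lambda_i}$ is a constant multiple of $|1-\nu_i\zeta|^{-2}$. By (5) the right side is at least $1$, so $\nu_i\le1/2$.

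We choose $U$ so that each $(I-\nu_iU)^{-1}$ costs only one forward batch. Put $\nu_0=0$ and
$$
b_i(\zeta)=\frac{\zeta-\nu_i}{1-\nu_i\zeta},\qquad B=b_0b_1\cdots b_s.
$$
We work in the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients, using normalized arc length. Let $H^2$ be the closed span of $1,\zeta,\zeta^2,\dots$.

The space $\mathcal H=H^2\ominus BH^2$ has dimension $s+1$ [23]. It contains $1$ because $B(0)=0$. Since $|B|=1$, the spaces $B^l\mathcal H$, $l\in\mathbb Z$, are mutually orthogonal. Let $\mathcal F$ be their algebraic sum.

If $b$ is a subproduct of $B$ and $g\in\mathcal H$, then $bg$ lies in $H^2$ and is orthogonal to $B^2H^2$. Hence $b\mathcal H\subset\mathcal H\oplus B\mathcal H$. In particular, $\mathcal F$ is invariant under $\zeta$ and under $\zeta^{-1}=B^{-1}(B/b_0)$. There are also linear maps $A_i,A_i'$ on $\mathcal H$ with $b_ig=A_ig+BA_i'g$.

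Define a matrix on $\mathcal H\otimes\mathbb R^d$ and linear maps $\Xi_j:\mathcal F\to\mathcal H\otimes\mathbb R^d$ by
$$
U=A_0\otimes I+A_0'\otimes V,\qquad \Xi_j\Big(\sum_lB^lg_l\Big)=\sum_lg_l\otimes V^le_j\quad(g_l\in\mathcal H).
$$

**Proposition 3.6.** The matrix $U$ is orthogonal, and $\Xi_j(\zeta^{\pm1}g)=U^{\pm1}\Xi_jg$ for $g\in\mathcal F$. Every matrix call of the extended oracle can be answered with at most two forward and two backward batches.

*Proof.* Multiplication by $\zeta$ preserves inner products. Applied to pairs in $\mathcal H\times\mathcal H$ and in $\mathcal H\times B\mathcal H$, this gives
$$A_0^\top A_0+A_0'^\top A_0'=I,\qquad A_0'^\top A_0=0.$$
Thus $U^\top U=I$. The intertwining relation follows from the definitions.

Comparing the coefficients of $1,B,B^2$ in $(1-\nu_ib_0)b_i=b_0-\nu_i$ gives
$$(I-\nu_iU)(A_i\otimes I+A_i'\otimes V)=U-\nu_iI.$$
Consequently,
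$$
(1-\nu_i^2)(I-\nu_iU)^{-1}=I+\nu_i(A_i\otimes I+A_i'\otimes V).
$$
So $C$ and $(I-\nu_iU)^{-1}$ each cost one forward batch, and their transposes each cost one backward batch. The claim follows from the formulas for $K^{\pm1}$ and the elimination above. ∎

The next proposition shows that no algorithm can skip ahead along the sequence $e,Ve,V^2e,\dots$.

**Proposition 3.7.** Consider a procedure that queries $V$ and $V^\top$ on at most $N$ vectors, in adaptive batches. At some moment it receives an independent uniform unit vector $e$. After that it makes fewer than $m$ forward batches, and it outputs $z$ with $\|z\|\le1$. Then, for each fixed $l\ge m$, $\langle z,V^le\rangle\to0$ in probability, uniformly over such procedures. This holds for every $m\ge1$.

*Proof.* Append $l$ backward queries that compute $V^\top z,\dots,(V^\top)^lz$, and put $N'=N+l$. Record all information as pairs $Vx_t=y_t$, with both $(x_t)$ and $(y_t)$ orthonormal. To do so, orthonormalize each forward batch against the earlier $x_t$, and each backward batch against the earlier $y_t$, discarding dependent vectors.

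Reveal the answers one at a time. Given the past, $V$ is Haar distributed subject to the recorded pairs. Each answer is therefore uniform on the unit sphere of a subspace of dimension at least $d-N'$.

Call an inner product $\langle x_{t'},y_t\rangle$ or $\langle x_t,e\rangle$ *accidental* if one of its vectors is an answer or is $e$, and is received after the other vector is determined. If $\eta^2$ is the sum of squares of the accidental products, then
$$\mathbb E\eta^2\le\frac{N'(N'+1)}{d-N'}.$$

Let $\hat V=\sum_ty_tx_t^\top$. The appended queries ensure $(V^\top)^lz=(\hat V^\top)^lz$, so
$$
\langle z,V^le\rangle=\sum_{t_1,\dots,t_l}\langle z,y_{t_l}\rangle\langle x_{t_l},y_{t_{l-1}}\rangle\cdots\langle x_{t_2},y_{t_1}\rangle\langle x_{t_1},e\rangle.
$$
Suppose a term has no accidental factor. Then $t_1$ belongs to a forward batch made after $e$ was received. Inductively, $t_{i+1}$ belongs to a forward batch strictly later than that of $t_i$. This requires $l\ge m$ forward batches, which is impossible. Hence $|\langle z,V^le\rangle|\le(N')^l\eta$. ∎

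#### 3.2.2 The objective function

Put
$$
\varphi(\zeta)=\sqrt{2/a}\,\sum_{i=1}^{a-1}\sin(\pi i/a)\,\zeta^i,\qquad u=\zeta^{-a}\varphi,\qquad v=B^m\varphi,
$$
and let $u_j=\Xi_ju$ and $v_j=\Xi_jv$. The vector $u_j$ can be computed from $e_j$ by backward batches alone. The vector $v_j$ involves only the $V^le_j$ with $l\ge m$. The resolvent (6) nevertheless couples the two.

**Proposition 3.8.** The functions $u,v$ are orthonormal, and $\|(1-\zeta)u\|=\|(1-\zeta)v\|\le\pi/a$. For $\lambda\in[\frac12,2]$, the numbers
$$\gamma_0=\langle u,\Gamma_\lambda u\rangle=\langle v,\Gamma_\lambda v\rangle,\qquad\gamma_1=\langle u,\Gamma_\lambda v\rangle$$
satisfy $10^{-3}\le\gamma_1\le\gamma_0\le1$. For $g,g'\in\{u,v\}$ and $\Gamma\in\{1,|1-\zeta|^2,\Gamma_\lambda\}$,
$$
\langle\Xi_ig,\Gamma(U)\Xi_jg'\rangle\to\mathbf 1_{i=j}\langle g,\Gamma g'\rangle \tag{7}
$$
in probability, uniformly in $\lambda\in[\frac12,2]$.

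*Proof.* We have $\|\varphi\|=1$, $\|(1-\zeta)\varphi\|=2\sin\frac{\pi}{2a}$ and $|u|=|v|=|\varphi|$. Also $u\perp H^2$ and $v\in H^2$. These facts give the first assertions. Cauchy–Schwarz and $0<\Gamma_\lambda\le1$ give $\gamma_1\le\gamma_0\le1$.

The $i$-th Fourier coefficient of $\Gamma_\lambda$ is
$$
\frac{e^{-\varpi|i|}}{\sqrt{(1+\lambda)^2+4\lambda a^2}},\qquad\text{where }\ \varpi^2\le2\cosh\varpi-2=\frac{(1+\lambda)^2}{\lambda a^2}\le\frac{9}{2a^2}.
$$
For $|i|\le2a$ it is at least $e^{-3\sqrt2}/(4a)$. The coefficients of $\varphi$ are nonnegative and sum to at least $\sqrt{a/2}$. Thus
$$\langle u,\Gamma_\lambda\varphi\rangle\ge e^{-3\sqrt2}/8>1.7\cdot10^{-3}.$$
Since $\nu_i\le\frac12$, we have $|b_i-1|\le3|1-\zeta|$. Hence $\|v-\varphi\|\le3\pi m(s+1)/a\le10^{-4}$, and $\gamma_1\ge10^{-3}$.

Finally, $\langle e_i,V^le_j\rangle\to0$ unless $i=j$ and $l=0$. This follows from independence if $i\ne j$, and from Proposition 3.7 with $z=e$ and $m=1$ otherwise. By Proposition 3.6, (7) holds for every trigonometric polynomial $\Gamma$. It extends to $\Gamma_\lambda$ because $U$ is orthogonal and the Fourier series converges uniformly in $(\zeta,\lambda)$. ∎

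Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le2$. Put
$$
\tau=10^{-5},\qquad\delta=2\hat\varepsilon/\tau,\qquad T=\lfloor c_0/\delta^2\rfloor,\qquad\Phi=\tfrac\pi2+\arctan.
$$
Here $c_0>0$ is a small absolute constant, and we assume $\hat\varepsilon$ is small enough that $T\ge1$. With $\xi_j=\langle u_j,z\rangle/\delta$, $\eta_j=\langle v_j,z\rangle/\delta$ and $\eta_0=2\tau$, define the chain
$$
F(z)=-\delta^2\sum_{j=1}^T\chi(\eta_{j-1}/\tau)\,\Phi(\xi_j).
$$

Let $\ell$ be the continuous function with the following values, interpolated linearly on the remaining intervals.

| $t$ | $(-\infty,1-R]$ | $[-R/2,0]$ | $[0,R-2]$ | $[R-1,R+1]$ | $[R+2,\infty)$ |
|---|---|---|---|---|---|
| $\ell(t)$ | $1$ | $2\hat\varepsilon-256t$ | $2\hat\varepsilon$ | $1$ | $0$ |

Let $\theta(t)=1-2\chi(-4t/R)$. This equals $1$ for $t\ge-R/4$ and $-1$ for $t\le-R/2$. Split the variable as $\mathbf x=(t,w,x)$ with $x=(y,z)$, according to the blocks of $L$. The starting point is $\mathbf x_0=(0,1,0)$, and the objective is
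$$
f_0(\mathbf x)=\int_t^\infty\ell+\theta(t)\Big(1-\chi\Big(\frac{\|x\|}{2R}\Big)\Big)\Big(\tfrac12\|x\|^2+F(z)\Big).
$$
The slope $\ell$ confines all KKT points to the two ends of the long axis of the ellipsoid. The factor $\theta$ makes both ends equally hard.

**Proposition 3.9.** There is an absolute constant $C_0\ge1$ such that the following hold with probability tending to one.

1. $\nabla f_0$ is $C_0$-Lipschitz, and $f_0(\mathbf x_0)-\inf f_0\le C_0$, where the infimum is over the whole space.
2. Every $\hat\varepsilon$-KKT point of $(f_0,M)$ satisfies $\|x\|\le2R$ and $\eta_T\ge2\tau$.

*Proof.* Differentiation gives
$$
-\nabla F=\delta\sum_j(\alpha_ju_j+\alpha_j'v_j),\qquad\alpha_j=\frac{\chi(\eta_{j-1}/\tau)}{1+\xi_j^2},\qquad0\le\alpha_j'\le2\pi/\tau.
$$
By (7), with probability tending to one, the Gram matrices of $\{u_j,v_j\}_j$ and $\{aCu_j,aCv_j\}_j$ have norms at most $2$ and $21$. The terms of $F$ use disjoint sets of the coordinates $\xi_j,\eta_j$, so $\|\nabla^2F\|_2=O(1)$. For small $c_0$ we also have, for every $z$,
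$$
-1\le F\le0,\qquad\|K(0,\nabla F)\|\le\tfrac12. \tag{8}
$$

*Part 1.* On $\|x\|\le4R$, the function $\frac12\|x\|^2+F$ and its first two derivatives are $O(R^2)$, $O(R)$ and $O(1)$. The two factors multiplying it are bounded, with derivatives $O(R^{-1})$ and $O(R^{-2})$. Since $\ell$ is $300$-Lipschitz, $\nabla f_0$ is $O(1)$-Lipschitz.

For $t\ge-R/4$ we have $f_0\ge-1$. For $t<-R/4$ the integral is at least $8R^2$, so $f_0\ge0$. Finally, $f_0(\mathbf x_0)\le2\hat\varepsilon R+4\le5$.

*Part 2.* Suppose $\|\nabla f_0(\mathbf x)+\mu M\mathbf x\|\le\hat\varepsilon$ and $|\mathbf x^\top M\mathbf x-1|\le\hat\varepsilon$. Then $\|\mathbf x\|\le R+1<2R$, so the cutoff in $x$ is inactive.

We first locate $t$. The term $\theta'(t)(\frac12\|x\|^2+F)$ vanishes outside $[-R/2,-R/4]$, and it is at most $32R\le128|t|$ there. Hence $-\partial_tf_0\ge2\hat\varepsilon$, and $-\partial_tf_0\ge2\hat\varepsilon+128|t|$ if $-R/2\le t\le0$. The $t$-component of the KKT condition therefore gives
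$$
\mu t>0,\qquad|\mu|\ge\hat\varepsilon R/2,\qquad|\mu|\ge128R^2\ \text{ if }-R/2<t<0.
$$
The $w$-component gives $|w|\le\hat\varepsilon/|\mu|\le2/R$. With $M_1=K^\top K/R$, the $x$-component is
$$
(\theta I+\mu M_1)x=-\theta\,(0,\nabla F)+e,\qquad\|e\|\le\hat\varepsilon. \tag{9}
$$
Let $\vartheta\ge R^{-2}$ be an eigenvalue of $M_1$. Either $\theta=\operatorname{sign}\mu$ or $|\mu|\vartheta\ge128$. In both cases
$$|\theta+\mu\vartheta|\ge\max\{1,|\mu|\vartheta/2\}\ge\sqrt{|\mu|\vartheta/2}.$$
Using (8), (9) and $\hat\varepsilon\le1/(4R)\le1/144$, we obtain
$$
\|x\|_{M_1}\le\frac1{2\sqrt R}+\hat\varepsilon\sqrt{2/|\mu|}\le\frac2{3\sqrt R}.
$$
Consequently,
$$
1-\frac{t^2}{R^2}\le\frac4{9R}+\frac4{R^2}+\hat\varepsilon\le\frac1R.
$$
Thus $R-1\le|t|\le R+1$. There $\ell=1$ and $\theta=\operatorname{sign}t$, so the $t$-component gives $\lambda:=|\mu|/R\in[\frac12,2]$.

Equations (9) and (6) now yield $\|z+\Gamma_\lambda(U)\nabla F\|\le\hat\varepsilon=\tau\delta/2$. By (7), with probability tending to one, every such point satisfies
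$$
|\xi_j-\gamma_0\alpha_j-\gamma_1\alpha_j'|\le\tau,\qquad|\eta_j-\gamma_1\alpha_j-\gamma_0\alpha_j'|\le\tau\qquad(1\le j\le T).
$$
Suppose $\eta_{j-1}\ge2\tau>\eta_j$. Then $\gamma_1\alpha_j'\le\gamma_0\alpha_j'\le3\tau$, so $|\xi_j|\le2$ and $\alpha_j\ge1/5$. This gives $\eta_j\ge2\cdot10^{-4}-\tau>2\tau$, a contradiction. Induction from $\eta_0=2\tau$ proves $\eta_T\ge2\tau$. ∎

#### 3.2.3 An arbitrary number of columns

Put $\bar f=f_0/(4C_0)$, $M'=\operatorname{Diag}(M,I_{p-1})$ and $X_0=\operatorname{Diag}(\mathbf x_0,I_{p-1})$. Define
$$
f_1(X)=\bar f(\mathbf x)+1250\big(\|Y\|_F^2+\|Z-I_{p-1}\|_F^2\big),\qquad X=\begin{pmatrix}\mathbf x&Y\\\mathbf y&Z\end{pmatrix}.
$$
The added columns create no easy solutions.

**Proposition 3.10.** Assume part 1 of Proposition 3.9 and $\varepsilon_1R\le1/100$. If $X$ is an $\varepsilon_1$-solution of $(f_1,M')$, then $\mathbf x$ is a $2\varepsilon_1$-KKT point of $(\bar f,M)$.

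*Proof.* The bound on $f_1(X)$ gives $\bar f(\mathbf x)-\inf\bar f\le\frac12$. Since $\nabla\bar f$ is $1$-Lipschitz, $\|\nabla\bar f(\mathbf x)\|\le1$. The same bound gives $b:=\|Y\|_F\le\frac1{50}$ and $\|Z-I\|_F\le\frac1{50}$, so $\|Z^{-1}\|_2\le2$.

Let $g=\|M\mathbf x\|\le2$. The off-diagonal block of the constraint gives
$$\|\mathbf y\|\le2(bg+\varepsilon_1)<0.1.$$
Hence $\mathbf x^\top M\mathbf x\ge\frac14$. It follows that $g\ge1/(2R)\ge50\varepsilon_1$, and so $\|\mathbf y\|\le0.08g$.

Write the multiplier as $\begin{pmatrix}\mu&\pi^\top\\\pi&\Theta_1\end{pmatrix}$ with $\pi\in\mathbb R^{p-1}$. Each of the following blocks has norm at most $\varepsilon_1$:
$$
\begin{array}{ll}
\text{(a)}\ \ \nabla\bar f-\mu M\mathbf x-MY\pi,\qquad&\text{(b)}\ \ 2500Y-M\mathbf x\pi^\top-MY\Theta_1,\\
\text{(c)}\ \ \mu\mathbf y+Z\pi,&\text{(d)}\ \ 2500(Z-I)-\mathbf y\pi^\top-Z\Theta_1.
\end{array}
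$$
Blocks (a) and (c) give $|\mu|g\le2+\|\pi\|/50$ and $\|\pi\|\le2(|\mu|\|\mathbf y\|+\varepsilon_1)$. Together these imply $\|\pi\|\le1$ and $|\mu|g\le3$. Using (c) again,
$$
g\|\pi\|\le6\|\mathbf y\|+4\varepsilon_1\le24b+16\varepsilon_1.
$$
Block (d) gives $\|\Theta_1\|_2\le102$. Block (b) then gives $2500b\le126b+17\varepsilon_1$, so $b\le\varepsilon_1$ and $\|\mathbf y\|\le6\varepsilon_1$.

Therefore $\|\nabla\bar f-\mu M\mathbf x\|\le2\varepsilon_1$ and $|\mathbf x^\top M\mathbf x-1|\le\varepsilon_1+36\varepsilon_1^2\le2\varepsilon_1$. ∎

#### 3.2.4 Complexity of an arbitrary algorithm

We now assemble the lower bound.

**Theorem 3.11.** For each $s\ge0$ there is $c_s>0$ with the following property. Let $\kappa_\varepsilon\ge1/c_s$, let $p,N\ge1$, and fix any $s$ positive shifts. Then there are a dimension $n$ and a distribution on instances satisfying Assumption 1.1, with $M\succ0$ and $\|X_0\|_2=1$, for which the following holds.

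For every randomized algorithm with budget $N$ and the extended oracle, the probability is at most $1/100$ that it returns an $\varepsilon$-solution having made

- fewer than $c_s\,\varepsilon^{-2}$ function calls, or
- fewer than $c_s\,\varepsilon^{-2}\kappa_\varepsilon^{1/(8s+4)}$ matrix calls.

For $p=1$ the same holds for $\varepsilon$-KKT points.

*Proof.* *Parameters.* Put $\varepsilon_1=2500\varepsilon$, $\hat\varepsilon=25C_0\varepsilon_1$ and
$$
a=\Big\lfloor\Big(\tfrac19\min\{\sqrt\kappa,1/(4\hat\varepsilon)\}\Big)^{1/(4s+2)}\Big\rfloor.
$$
If $\kappa_\varepsilon$ is large enough in terms of $s$, then $m,T\ge1$. Consider the $s+1$ candidates $R=9a^{2+4i}$, $0\le i\le s$. Consecutive candidates differ by a factor $a^4$, so each shift violates the last condition of (5) for at most one of them. Hence some candidate satisfies (5), and it has $R\le\sqrt\kappa$.

Take the objective $f=f_1/2500$ and the matrix $M'$, with factor $\operatorname{Diag}(L,I)$. On the event of Proposition 3.9, $\nabla f$ is $1$-Lipschitz and $f(X_0)-\inf f\le\frac12$. Thus $\|\nabla f\|_F\le1$ on the sublevel set, and Assumption 1.1 holds.

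By Proposition 3.10, every $\varepsilon$-solution yields an $\hat\varepsilon$-KKT point of $(f_0,M)$. For $p=1$, every $\varepsilon$-KKT point does so directly. A successful output must therefore satisfy
$$
\|x\|\le2R,\qquad\eta_T\ge2\tau. \tag{10}
$$

Let $f^{(j)}$ be $f$ with only the first $j$ terms of $F$ retained. It is determined by $u_1,\dots,u_j$ and $v_1,\dots,v_{j-1}$. Call a point *$j$-safe* if $\|x\|>4R$, or if $\eta_i<\tau$ for all $j\le i\le T$. Near a $j$-safe point, $f=f^{(j)}$. No safe point satisfies (10). Fix the random seed of the algorithm.

*Matrix calls.* Answer matrix calls as in Proposition 3.6. Stop the run if it exceeds its budget or reaches $mT$ forward batches. Let stage $j$ be the period in which the number of forward batches made for the algorithm lies in $[(j-1)m,jm)$.

At the start of stage $j$, a simulator computes $v_{j-1}$ if $j>1$. It then receives $e_j$ and computes $u_j$ by backward batches. During the stage it answers function calls with $f^{(j)}$.

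Consider a function query or the output in stage $j$, with $\|x\|\le4R$. Fewer than $m$ forward batches have occurred since $e_j$ was received. Proposition 3.7, applied to the $s+1$ components of $z/(4R)$, gives $\langle v_j,z\rangle\to0$ in probability. For $i>j$ we have $\langle v_i,z\rangle\to0$, because $e_i$ is independent of $V$ and of the run so far.

A union bound over the queries and stages shows that, with probability tending to one, all these points are safe for their stage. On that event the simulated and true runs coincide, and (10) fails. This covers every run with fewer than $mT/2$ matrix calls.

*Function calls.* Now give the simulator all of $V$. Reveal $e_j$ only after the $j$-th query point is chosen, and answer that query with $f^{(j)}$. The $j$-th query is independent of $e_j,\dots,e_T$, so it is $j$-safe with probability tending to one. After fewer than $T$ function calls, the output is $T$-safe for the same reason. Again the runs coincide and (10) fails.

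All these limits are uniform over algorithms with budget $N$. Take $d$ large and condition on the event of Proposition 3.9. The theorem follows because $T=\Omega(\varepsilon^{-2})$ and $m=\Omega(\kappa_\varepsilon^{1/(8s+4)}/(s+1))$. ∎

## 4 Applications

One gradient of (SLEP) costs one function call and one product with $M$ [1]. Riemannian gradient, Barzilai–Borwein and momentum steps, in the Euclidean metric or the $M$-metric, each use a bounded number of extended matrix calls. Theorem 3.11 with $s=0$ applies to all of them.

**Corollary 4.1.** Suppose a method uses $O(1)$ unshifted matrix calls per iteration and finds an $\varepsilon$-solution with probability at least $1/2$ on every instance satisfying Assumption 1.1. For large $\kappa_\varepsilon$, it needs $\Omega(\varepsilon^{-2}\kappa_\varepsilon^{1/4})$ iterations in the worst case. In particular, every first-order method applied to (SLEP) needs this many function calls, for any penalty parameter and any step-size rule.

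Thus no penalty function with the evaluation cost of (SLEP) can give an $O(\varepsilon^{-2})$ guarantee that is uniform in $M$. Algorithm 1 achieves that count for gradients by making several products per gradient. Table 1 lists the matrix costs.

| Available operations | Lower bound | Algorithm 1 |
|---|---|---|
| Products with $M$ | $\varepsilon^{-2}\kappa_\varepsilon^{1/4}$ | $\varepsilon^{-2}\kappa_\varepsilon^{1/4}$ |
| Products with $M$, no bound on $\kappa$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-5/2}$ |
| Products, $M^{-1}$ and a factor of $M$ | $\varepsilon^{-2}\kappa_\varepsilon^{1/4}$ | $\varepsilon^{-2}\kappa_\varepsilon^{1/4}$ |
| Products and $(M+\kappa_\varepsilon^{-1/3}I)^{-1}$ | $\varepsilon^{-2}\kappa_\varepsilon^{1/12}$ | $\varepsilon^{-2}\kappa_\varepsilon^{1/12}\ln\kappa_\varepsilon$ |
| Products and the best $s$ shifts | $\varepsilon^{-2}\kappa_\varepsilon^{1/(8s+4)}$ | $\varepsilon^{-2}\kappa_\varepsilon^{1/(8s+4)}\ln\kappa_\varepsilon$ |

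*Table 1. Matrix calls for large $\kappa_\varepsilon$, up to constants depending only on $s$. In every row the optimal number of function calls is $\Theta(\varepsilon^{-2})$.*

## 5 Conclusion

The worst-case cost of the constraint $X^\top MX=I_p$ is a factor $\kappa_\varepsilon^{1/4}$ in matrix calls and only a constant factor in gradient evaluations. A kernel of $M$ adds nothing to this cost. Inverting $M$ does not lower it, which supports the inverse-free approach of [1]. If one factorization is affordable, factoring $M+\kappa_\varepsilon^{-1/3}I$ lowers the exponent to $1/12$.

These are dimension-free bounds in exact arithmetic, and the dimension of the hard instances grows with the budget. We leave open the logarithmic gap for $s\ge1$ and the complexity when shifts are chosen during the run.
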